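\documentclass[a4paper,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand*{\FN}{\mathit{FN}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}{Example}

\title{Existence of Equilibria in Perfect Information Games\\ beyond the Finite Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sakahara and Sato model a very long game as one whose length is a huge number of Alternative Set Theory, with payoffs that depend only on how a history appears.
Backward induction is then unavailable, and equilibria may fail to exist.
This paper determines which payoff functions guarantee existence in all such games of perfect information without chance moves.
There are finitely many players, and their payoff functions are bounded and countably determined, which includes all bounded Borel functions.
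A payoff function can reverse a comparison at the horizon between the finite and the huge in two ways, by rising or by falling.
Every game built on given payoff functions has an $\varepsilon$-Nash equilibrium for every $\varepsilon>0$ if and only if at most one player's function is rising and at most one player's function is falling.
When this condition fails, a centipede game is a counterexample.
If at least two of the functions are nonconstant, subgame perfect $\varepsilon$-equilibria always exist if and only if there is no reversal at all.
For complete, transitive and countably determined preference relations, the exact form of Kuhn's theorem holds precisely for the coarsenings of ordinary utility functions.
\end{abstract}

\section{Introduction}

People who play a long finite game often reason as if it had no end, and their behaviour then departs from backward induction.
This is the finite horizon paradox discussed by Rubinstein \cite{Rub}.
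Sakahara and Sato \cite{SS} approach it through Vop\v{e}nka's Alternative Set Theory \cite{Vop} (AST).
In their framework the length of a game is a \emph{huge} natural number, larger than every finite one.
Preferences depend on the appearance of a history, so they may ignore small differences and may distinguish the finite from the huge.

Such preferences are classes rather than sets, and induction along a huge number is not valid for classes.
The theorem of Kuhn \cite{Kuhn} that finite games of perfect information have equilibria therefore does not apply.
Sakahara and Sato recover one equilibrium, the repetition of an equilibrium of the constituent game, under conditions called weak separability, huge transitivity and dynamic consistency.
A more basic question remains: which ways of perceiving a huge game guarantee that it has an equilibrium?

Some ways do not.
Suppose that two firms take turns deciding whether to launch a product.
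A launch after finitely many periods of preparation is a failure, and a launch after hugely many periods is a success for the firm that launches first.
Neither firm wants to launch at a finite date, and every huge date is preceded by another huge date.
So there is no equilibrium.

One might expect every discontinuity of this kind to be fatal, but for Nash equilibrium this is false.
The firms' payoffs \emph{rise} at the horizon, and overturn a comparison in doing so.
A payoff can also \emph{fall} there, as when a pleasant habit becomes harmful after hugely many repetitions.
Consider games of perfect information without chance moves, played by finitely many players with bounded payoff functions.
Assume that these functions are countably determined, that is, they depend on the answers to countably many set-definable questions.
The main result, Theorem \ref{nash}, is the following.

\begin{quote}
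Every game built on the given payoff functions has an $\varepsilon$-Nash equilibrium for every $\varepsilon>0$ if and only if at most one player is rising and at most one player is falling.
\end{quote}

When the condition holds, pure strategies that are sets suffice.
When it fails, there is a centipede game in which neither playable class strategies nor mixed set strategies restore existence.

Subgame perfection is more demanding.
If at least two payoff functions are nonconstant, subgame perfect $\varepsilon$-equilibria always exist if and only if nobody is rising or falling (Theorem \ref{spe}).
For complete, transitive and countably determined preference relations there is an exact version: Kuhn's theorem holds precisely for the relations obtained from a set-definable utility function by merging values (Theorem \ref{kuhn}).
For these relations, the subgame perfect equilibria in set strategies are exactly the backward induction solutions obtained by breaking ties (Proposition \ref{ties}).
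Huge transitivity turns out to be neither necessary nor sufficient for existence.

These results differ sharply from those for games of length $\omega$.
There, Martin's theorem \cite{Mar75} and an argument of Mertens and Neyman \cite{Mer} give $\varepsilon$-Nash equilibria for all bounded Borel payoffs, and Yin \cite{Yin} has recently extended this to simultaneous moves.
Subgame perfect $\varepsilon$-equilibria exist under perfect information if the payoffs are bounded and all lower semicontinuous \cite{Fle} or all upper semicontinuous \cite{PS}.
In a huge game, by contrast, two players whose payoffs jump in the same direction can destroy even Nash equilibrium.
The closest result in form is Le Roux's characterisation \cite{LR} of the preferences which guarantee Nash equilibria in games of length $\omega$.

Several other works are related.
Strategy profiles without an outcome also occur in continuous time \cite{SiSt} and in the games with infinite past of Ashkenazi-Golan, Flesch and Solan \cite{AFS}.
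Khan, Pedersen and Stinchcombe \cite{KPS} obtain equilibria from hyperfinite action sets, but their players respond to infinitesimal differences.
Two ideas in the proofs below are borrowed.
Preemption without an earliest date is familiar from timing games \cite{FT}, and supporting a path by maxmin play and punishment is the method of Mertens and Neyman.
The main new step is to find such a path when one player is rising and another is falling.

\section{Sets and Classes}

The present paper uses the usual interpretation of AST in a countably saturated nonstandard universe, constructed in ZFC.
A \emph{set} is a hyperfinite internal set, and a \emph{class} is an arbitrary collection of sets.
A function or a sequence which is a set is called a \emph{set function} or a \emph{set sequence}.
The class of finite natural numbers is denoted by $\FN$, and the other natural numbers are \emph{huge}.
Real numbers, including $\varepsilon$, are always standard.
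The following principles are used.
\begin{itemize}
\item \emph{Transfer.} Sets obey the laws of finite combinatorics, including induction.
\item \emph{Prolongation.} Every sequence $(x_n)_{n\in\FN}$ of elements of a set extends to a set sequence $(x_n)_{n\le\nu}$ in that set, with $\nu$ huge.
\item \emph{Overspill.} A set which contains all finite $n\geq n_0$ contains all $n$ with $n_0\le n\le\nu$, for some huge $\nu$.
\item \emph{Saturation.} Countably many sets have a common element if any finitely many of them do. In particular, countably many huge numbers have a huge lower bound.
\end{itemize}

A \emph{$\sigma$-class} is a countable union of sets, and a \emph{$\pi$-class} is a countable intersection of sets.

\begin{lemma}\label{index}
For every $\sigma$-class $U$ contained in a set $Y$, there is a set function $m$ from $Y$ to the natural numbers such that $U=\{y\,;\,m(y)\in\FN\}$.
\end{lemma}

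\begin{proof}
Write $U=\bigcup_{n\in\FN}U_n$ and prolong the sequence to $(U_n)_{n\le\nu}$.
Let $m(y)$ be the least $n\le\nu$ with $y\in U_n$, or $\nu+1$ if there is none.
\end{proof}

The next notion is standard in the descriptive set theory of hyperfinite sets \cite{KKML}.

\begin{defn}
A function $u$ on a set $X$ is \emph{countably determined} if there are subsets $(E_k)_{k\in\FN}$ of $X$ such that $u(x)=u(y)$ whenever $x$ and $y$ belong to the same sets $E_k$.
A subclass of $X$ is countably determined if its indicator function is.
\end{defn}

A real function which is measurable with respect to the $\sigma$-algebra generated by the subsets of $X$ is called \emph{Borel}.
Every Borel function is countably determined.
So is every function of the appearance of a history in either of the two views of \cite{SS}.
For the perspective view, the sets $E_k$ record the play at finite distances from the two ends and at the midpoint.
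For the bird's eye view, they compare with finite rationals the frequencies of the outcomes in rational fractions of the horizon.

Once the sets $E_k$ are fixed, a sequence $(x_n)_{n\in\FN}$ is said to \emph{converge} to $x$ if, for every $k$, the equivalence $x_n\in E_k\Leftrightarrow x\in E_k$ holds for all large $n$.
This is convergence in the pseudometrisable topology generated by the sets $E_k$ and their complements.
Open classes are $\sigma$-classes, and closed classes are $\pi$-classes.

\begin{lemma}\label{limit}
If $(x_n)_{n\in\FN}$ converges to $x$, then it has a prolongation $(x_n)_{n\le\nu}$ such that $x_n$ and $x$ belong to the same sets $E_k$ for every huge $n\le\nu$.
\end{lemma}

\begin{proof}
Take any prolongation.
By overspill, for each $k$ there is a huge $\nu_k$ such that $x_n\in E_k\Leftrightarrow x\in E_k$ for all huge $n\le\nu_k$.
Let $\nu$ be a huge lower bound of the numbers $\nu_k$.
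\end{proof}

\begin{lemma}\label{sep}
Let $A$ and $B$ be subclasses of a set $Y$ which carries such a topology.
If neither class meets the closure of the other, then some set $T\subseteq Y$ contains $A$ and is disjoint from $B$.
\end{lemma}

\begin{proof}
By Lemma \ref{index}, there are set functions $m_A$ and $m_B$ which are finite exactly outside the closures of $A$ and of $B$ respectively.
On $A$, the function $m_A$ is huge and $m_B$ is finite.
On $B$ the opposite holds.
Put $T=\{y\,;\,m_A(y)>m_B(y)\}$.
\end{proof}

\section{Huge Games with Perfect Information}

Let $I$ be a finite set of players.
Each player $i$ has a nonempty set $X_i$ of consequences and a payoff function $u_i:X_i\to\mathbb{R}$.

\begin{defn}
A \emph{game over $(u_i)_{i\in I}$} consists of the following.
\begin{itemize}
\item A nonempty set $H$ of sequences of actions, called \emph{histories}, which is closed under initial segments. The set of terminal histories is denoted by $Z$.
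\item A set function $P:H\setminus Z\to I$, which names the player who moves.
\item For each $i$, a set function $c_i:Z\to X_i$.
\end{itemize}
The payoff of player $i$ at $z\in Z$ is $u_i(c_i(z))$, abbreviated to $u_i(z)$.
\end{defn}

Both the length of the game and the number of actions may be huge.
The notation $h\sqsubseteq z$ means that $h$ is an initial segment of $z$, possibly $z$ itself.

A \emph{strategy} $s_i$ is any class function which assigns an available action to each history at which $i$ moves.
Strategies that are proper classes have to be considered, since some strategies in \cite{SS} depend on whether the remaining time is finite.
A terminal history $z\sqsupseteq h$ \emph{follows $s_i$ from $h$} if all the moves of $i$ in $z$ from $h$ on agree with $s_i$.
An \emph{outcome} of a profile $s$ from $h$ is a terminal history which follows every $s_i$ from $h$.
There is at most one, since two distinct terminal histories have a first difference, and it is denoted by $O_h(s)$.
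It always exists if $s$ is a set.
Let $D_i(h,s)$ be the class of terminal histories extending $h$ which follow $s_j$ from $h$ for all $j\ne i$.

\begin{defn}
A strategy is \emph{playable from $h$} if it has an outcome from $h$ against every profile of set strategies of the other players.
A profile $s$ is an \emph{$\varepsilon$-equilibrium at $h$} if each $s_i$ is playable from $h$, the outcome $O_h(s)$ exists, and
\[
u_i(z)\le u_i(O_h(s))+\varepsilon\qquad\text{for all } i\in I\text{ and } z\in D_i(h,s).
\]
It is an \emph{$\varepsilon$-Nash equilibrium} if this holds at the initial history, and a \emph{subgame perfect $\varepsilon$-equilibrium} if it holds at every history.
The prefix is dropped when $\varepsilon=0$.
\end{defn}

The inequality covers every deviation which has an outcome, whether or not the deviation is a set.
Playability prevents a player from blocking a set deviation by leaving the play undefined.

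Backward induction remains valid for set functions.
Fix a player $i$ and an integer-valued set function $f$ on $Z$.
Define its \emph{value} $v$ on $H$ by $v=f$ on $Z$, taking the maximum over the successors of $h$ if $P(h)=i$ and the minimum otherwise.
Player $i$ has a set strategy which always chooses a maximising successor, called \emph{$f$-optimal}.
The others have a set profile which always chooses a minimising successor, called \emph{$f$-punishing}.
By transfer, the following statements hold.
\begin{enumerate}[(V1)]
\item The value never decreases at a move of another player, or at an $f$-optimal move of $i$. Hence $f(z)\ge v(h)$ if $z$ follows the $f$-optimal strategy from $h$.
\item If $z$ follows the $f$-punishing profile from $h$, then $f(z)\le v(h)$.
\end{enumerate}

\begin{ex}[Centipede Games]\label{cent}
Let $\tau$ be huge.
In a \emph{centipede game}, two of the players, labelled 1 and 2, move alternately at the dates $1,\dots,2\tau$, and the mover either stops or continues.
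The terminal history in which play stops at date $t$ is called \emph{leaf $t$}.
If nobody stops, leaf $2\tau+1$ is reached.
The odd leaves \emph{belong} to player 1 and the even leaves to player 2.
The consequences may be assigned by arbitrary set functions.
The tree is that of the $\tau$-repeated centipede game of \cite{SS}.

A strategy which is playable from a given date has an outcome against an opponent who never stops.
So from that date on it either never stops or has a first stopping date.
For instance, the strategy which continues at finite dates and stops at huge dates is not playable from the beginning.
For Nash equilibrium, playable strategies are therefore described by their first stopping dates
\[
T_1\in\{1,3,\dots,2\tau+1\},\qquad T_2\in\{2,4,\dots,2\tau+2\},
\]
where the largest value stands for never stopping.
The outcome is leaf $\min(T_1,T_2)$.
A \emph{mixed set strategy} is a probability distribution on these dates which is a set.
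The players randomise independently, and expectations are taken with respect to the Loeb measure \cite{Loeb}.
\end{ex}

\section{Payoffs at the Horizon}

Throughout this section, $u$ is a bounded and countably determined real function on a nonempty set $X$.

\begin{defn}
A pair $(a,b)$ of real numbers is a \emph{jump} of $u$ if there is a set sequence $(x_n)_{n\le\nu}$ in $X$, with $\nu$ huge, such that
\[
\lim_{n\in\FN}u(x_n)=a\qquad\text{and}\qquad u(x_n)=b\ \text{ for all huge } n\le\nu .
\]
A \emph{reversal} is a pair of jumps $(a,b)$ and $(c,d)$ with $a<c$ and $b>d$.
It is \emph{rising} if $a<b$, and \emph{falling} if $c>d$.
The function $u$ is \emph{rising} if it has a rising reversal, \emph{falling} if it has a falling reversal, and \emph{steady} if it has no reversal.
\end{defn}

The same words are applied to a player with payoff function $u$.
Every reversal is rising or falling, since otherwise $a\ge b>d\ge c$, and it may be both.
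The function $u$ is rising if and only if $-u$ is falling.
Constant sequences show that $(u(x),u(x))$ is always a jump.
More generally, by Lemma \ref{limit}, $(a,u(x))$ is a jump whenever $x_n$ converges to $x$ and $u(x_n)$ converges to $a$.

\begin{ex}[Sums and Means]\label{crit}
Say that a set function $\varphi$ \emph{refines} $u$ if $u(x)>u(y)$ implies $\varphi(x)>\varphi(y)$.
Then $u$ is steady.
Indeed, the two sequences of a reversal would satisfy $\varphi(x_n)<\varphi(y_n)$ for all large finite $n$ and for no huge $n$, contrary to overspill.
This covers every bounded nondecreasing function of the standard part of a discounted sum, of a simple sum, or of a mean of stage payoffs.
\end{ex}

\begin{ex}[Investment and Lifestyle Disease]\label{inv}
The following functions are modelled on the two decision problems of \cite{SS}.
Let $X=\{0,\dots,\nu\}$ with $\nu$ huge.
An investor who pays in $n$ periods receives $u(n)=-n/(n+1)$ if $n$ is finite, and $u(n)=1$ if $n$ is huge.
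The only jump $(a,b)$ with $a\neq b$ is $(-1,1)$, and it forms a reversal with $(0,0)$.
So the investor is rising and not falling.

The function $-u$ describes a consumer who enjoys each additional rich meal but falls ill after hugely many.
The consumer is falling and not rising.
\end{ex}

Example \ref{crit} has an approximate converse.
Its proof ranks each consequence by the number of others that it beats, as in Copeland's voting rule.

\begin{lemma}\label{score}
If $u$ is steady and $\varepsilon>0$, then there is an integer-valued set function $\varphi$ on $X$ such that $u(x)>u(y)+\varepsilon$ implies $\varphi(x)>\varphi(y)$.
\end{lemma}

\begin{proof}
Give $X\times X$ the product topology.
Let $A=\{(x,y)\,;\,u(x)>u(y)+\varepsilon/2\}$ and let $B$ be its transpose.
Suppose that points $(x_n,y_n)\in B$ converge to $(x,y)\in A$.
Along a subsequence, $u(x_n)\to a$ and $u(y_n)\to c$ with $a<c$.
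Then $(a,u(x))$ and $(c,u(y))$ form a reversal, which is impossible.
By symmetry, neither class meets the closure of the other.

Lemma \ref{sep} gives a set $T\supseteq A$ which is disjoint from $B$.
Remove the diagonal from $T$, and let $\varphi(x)$ be the number of $w$ with $(x,w)\in T$.
Suppose that $u(x)>u(y)+\varepsilon$.
If $(y,w)\in T$, then
\[
u(w)\le u(y)+\varepsilon/2<u(x)-\varepsilon/2,
\]
so $(x,w)\in T$.
Moreover $(x,y)\in T$ and $(y,y)\notin T$.
Hence $\varphi(x)>\varphi(y)$.
\end{proof}

When only one direction of reversal is excluded, a weaker structure remains.

\begin{defn}
An \emph{$\varepsilon$-scale} for $u$ is a finite chain of classes
\[
X=U^0\supseteq U^1\supseteq\dots\supseteq U^L\supseteq U^{L+1}=\emptyset,
\]
each of which is a $\sigma$-class or a $\pi$-class, such that $u(y)\le u(x)+\varepsilon$ whenever $x\in U^k$ and $y\notin U^{k+1}$.
\end{defn}

\begin{lemma}\label{scale}
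Let $\varepsilon>0$.
\begin{enumerate}[(i)]
\item If $u$ is not falling, it has an $\varepsilon$-scale such that a $\pi$-class lies between $U^k$ and $U^{k-1}$ for each $k\ge1$.
\item If $u$ is not rising, it has an $\varepsilon$-scale such that a $\sigma$-class lies between $U^k$ and $U^{k-1}$ for each $k\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let us first show that each class $U=\{x\,;\,u(x)\ge t\}$ is open or closed.
Suppose that it is neither.
A sequence in $U$ with a limit outside $U$ gives a jump $(c,d)$ with $c\ge t>d$.
A sequence $(x_n)$ outside $U$ with a limit in $U$ gives a jump $(a,b)$ with $a\le t\le b$.
If $a<c$, these jumps form a falling reversal.
Otherwise $a=c=t$.
Then some value $w=u(x_n)$ satisfies $d<w<c$, and $(w,w)$ and $(c,d)$ form a falling reversal.
Both cases are excluded.

Take finitely many thresholds $t$, at most $\varepsilon$ apart, running from below $\inf u$ to above $\sup u$.
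List the distinct nonempty classes $\{u\ge t\}$ in decreasing order as $U^k=\{u\ge t_k\}$, $k=0,\dots,L$.
They form an $\varepsilon$-scale.

It remains to show that the closure of $U^k$ is contained in $U^{k-1}$ for $1\le k\le L$.
If not, there is a jump $(c,d)$ with $c\ge t_k$ and $d<t_{k-1}$.
As $U^{k-1}\ne U^k$, the function $u$ takes a value $w$ with $t_{k-1}\le w<t_k$.
Again $(w,w)$ and $(c,d)$ form a falling reversal.

(ii) Apply (i) to $-u$, and take the complements of the resulting classes in the reverse order.
\end{proof}

\section{Nash Equilibria}

\begin{thm}\label{nash}
Let $I$ be finite, and let each $u_i$ be bounded and countably determined.
The following are equivalent.
\begin{enumerate}[(a)]
\item At most one player is rising and at most one player is falling.
\item For every $\varepsilon>0$, every game over $(u_i)$ has an $\varepsilon$-Nash equilibrium in set strategies.
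\item For every $\varepsilon>0$, every centipede game over $(u_i)$ has an $\varepsilon$-Nash equilibrium.
\end{enumerate}
If (a) fails, the centipede game and the $\varepsilon$ which violate (c) can be chosen so that there is no $\varepsilon$-Nash equilibrium in mixed set strategies either.
\end{thm}

Condition (a) allows one player to be both rising and falling, provided that all the others are steady.
If each $u_i$ takes finitely many values, a small $\varepsilon$ in (b) gives an exact Nash equilibrium.

Clearly (b) implies (c).
The two remaining implications are proved in turn.

\subsection{Two Players of the Same Kind}\label{preempt}

\begin{proof}[Proof that (c) implies (a), and of the last assertion]
Suppose that two players, say 1 and 2, are both rising or both falling.
For each of them fix a reversal $(a,b)$, $(c,d)$ of that kind, with set sequences $(x_n)$ and $(y_n)$.
Choose a huge $\tau$ such that $2\tau+2$ is less than half the length of each of the four sequences.
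The other players receive constant consequences.

In the rising case, call a date $t$ \emph{early} if it is finite and \emph{late} if it is huge.
At leaf $t$ a player receives $x_t$ if the leaf belongs to her, and $y_t$ otherwise.
In the falling case, put $t'=2\tau+2-t$, and call $t$ early if $t'$ is huge and late if $t'$ is finite.
At leaf $t$ a player receives $y_{t'}$ if the leaf belongs to her, and $x_{t'}$ otherwise.
The limiting payoffs of player $i$ are as follows.
\[
\begin{array}{l|cccc}
 & \text{own, early} & \text{own, late} & \text{other's, early} & \text{other's, late}\\ \hline
\text{notation} & e_i & l_i & e_i' & l_i'\\
\text{rising} & a & b & c & d\\
\text{falling} & d & c & b & a
\end{array}
\]
In both cases, the numbers $l_i-e_i$, $e_i'-e_i$ and $l_i-l_i'$ are positive for $i=1,2$.
Let $\delta$ be the least of them.
After finitely many initial terms of the sequences are discarded, every payoff is within $\delta/16$ of its entry in the table.

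Let $T_1$ and $T_2$ be drawn from mixed set strategies.
By Example \ref{cent}, this includes playable pure strategies.
Fix $\eta>0$, a player $i$ and her opponent $j$.
There is a late date $t_i$ of player $i$ such that
\begin{equation}\label{exc}
\Pr(T_j\text{ is late and }T_j<t_i)\le\eta .
\end{equation}
In the falling case this follows from countable additivity, since the late dates form a sequence counted backwards from the end.
In the rising case, choose a finite rational $q$ with $\Pr(T_j\in\FN)<q<\Pr(T_j\in\FN)+\eta$.
The weight which $j$'s strategy gives to the dates up to $t$ is at most $q$ for every finite $t$.
By overspill the same holds for some huge $t$, and \eqref{exc} follows.

Let $G_i$ be the gain of player $i$ from replacing $T_i$ by $t_i$.
Outside the event in \eqref{exc}, the deviation gives her approximately $e_i'$ if $T_j$ is early, and approximately $l_i$ if $T_j$ is late.
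Hence $G_i\ge\delta-\delta/8$ if the original outcome is an early leaf of $i$ or a late leaf of $j$.
In the other two cases $G_i\ge-\delta/8$.

Every leaf is of the former kind for one of the two players.
So $G_1+G_2\ge3\delta/4$ outside an event of probability at most $2\eta$.
Since payoffs are bounded, for small $\eta$ one player has an expected gain larger than $\delta/4$.
Thus there is no $(\delta/4)$-Nash equilibrium.
\end{proof}

\subsection{Players of Different Kinds}

\begin{proof}[Proof that (a) implies (b)]
Fix a game and $\varepsilon>0$.
Functions and classes on $X_i$ are pulled back to $Z$ by $c_i$, without a change of notation.
For each steady player $j$, take $\varphi_j$ from Lemma \ref{score} and a $\varphi_j$-optimal strategy $s_j$.

The equilibrium will have the following form.
The players follow a terminal history $p$.
If $i$ is the first player to leave $p$, the others switch to a set profile which depends on $i$, and $i$ is assigned an arbitrary set strategy.
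Such a profile is a set.

Suppose that $j$ is steady, that $p$ follows $s_j$, and that a departure by $j$ is met with the $\varphi_j$-punishing profile.
If $j$ leaves $p$ at $h$ and the play ends at $z$, then by (V1) and (V2) the value at $h$ is at least $\varphi_j(z)$ and at most $\varphi_j(p)$.
So $u_j(z)\le u_j(p)+\varepsilon$.

\medskip
\noindent\emph{Step 1: one exceptional player.}
Suppose that all the players other than player 1 are steady.
Among the terminal histories which follow $s_j$ for all $j\neq1$, choose $p$ with $u_1(p)$ within $\varepsilon$ of the supremum.
If player 1 is the first to leave $p$, the others continue with the strategies $s_j$.
Then she gains at most $\varepsilon$, and the profile is an $\varepsilon$-Nash equilibrium.

By (a), only one case remains.
There are exactly two players who are not steady, player 1 is not falling, and player 2 is not rising.

\medskip
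\noindent\emph{Step 2: reduction to a property of $p$.}
Let $(U^k)$ be a scale for player 1 from Lemma \ref{scale}(i).
Let $V^0\supseteq\dots\supseteq V^L$ be a scale for player 2 from Lemma \ref{scale}(ii).
Assign to each class a type, $\sigma$ or $\pi$, choosing either if both apply.
By Lemma \ref{index}, each class has an integer-valued set function $f$ such that it equals
\[
\begin{array}{ll}
\{z\,;\,f(z)\ge m\text{ for some finite integer }m\} & \text{if its type is }\sigma,\\
\{z\,;\,f(z)\ge m\text{ for every finite integer }m\} & \text{if its type is }\pi .
\end{array}
\]
For $k\ge1$, denote these functions by $g_k$ for $U^k$ and by $f_k$ for $V^k$.
Let $w_k$ be the value of $g_k$ for player 1, and $v_k$ the value of $f_k$ for player 2.

Say that a player \emph{secures} a class of her scale at $h$ if the value at $h$ satisfies the condition which defines the class.
If she does, her optimal strategy leads from $h$ into the class, by (V1).
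If she does not, the punishing profile keeps the play out of it, by (V2).

It suffices to find a terminal history $p$ which follows $s_j$ for every steady $j$ and has the following property.
\begin{quote}
$(*)$ If player 1 or player 2 secures a class of her scale at some $h\sqsubseteq p$, then $p$ belongs to that class.
\end{quote}
Indeed, take the first class of her scale which does not contain $p$.
She does not secure it anywhere on $p$, so the corresponding punishing profile keeps her out of it after any departure.
By the definition of a scale she gains at most $\varepsilon$.

\medskip
\noindent\emph{Step 3: a family of strategies for player 2.}
Suppose that $V^k$ is of type $\pi$.
It is contained in a $\sigma$-class inside $V^{k-1}$.
By saturation there is a finite $m_k$ such that
\begin{equation}\label{buffer}
\{z\,;\,f_k(z)\ge m_k\}\subseteq V^{k-1}.
\end{equation}
For $n=(n_1,\dots,n_L)\in\FN^L$ and $1\le k\le L$, put
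\[
\theta_k(n)=\begin{cases}-n_k & \text{if }V^k\text{ is of type }\sigma,\\ m_k & \text{if }V^k\text{ is of type }\pi .\end{cases}
\]
Say that $k$ is \emph{active} at $h$ if $v_k(h)\ge\theta_k(n)$.
Fix an $f_k$-optimal strategy for each $k\ge1$, and one further set strategy as a default.
Let $s^n$ be the strategy of player 2 which, at each history, uses the $f_k$-optimal strategy for the largest active $k$, and the default if no index is active.
This is a set strategy.

Let $\mathcal{P}(n)$ be the nonempty set of terminal histories which follow $s^n$ and the strategies $s_j$ of the steady players.
Let $\ell(n)$ be the largest $k$ such that $\mathcal{P}(n)$ meets $U^k$.
Choose $p(n)\in\mathcal{P}(n)$ to maximise $g_{\ell(n)}$, or arbitrarily if $\ell(n)=0$.
Then $p(n)\in U^{\ell(n)}$.
Finally, let $\kappa(n)$ be the largest index which is active somewhere on $p(n)$, or $0$ if there is none.

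\medskip
\noindent\emph{Step 4: passing to the horizon.}
The pair $(\kappa(n),\ell(n))$ takes finitely many values.
By Ramsey's theorem, it has a constant value $(\kappa,\ell)$ on the increasing $L$-tuples from some infinite subclass of $\FN$.
Choose such tuples $n^r$, $r\in\FN$, whose first $\kappa$ coordinates do not depend on $r$ and whose remaining coordinates tend to infinity.
Write $p_r=p(n^r)$.

For $k\le\kappa$ the threshold $\theta_k(n^r)$ does not depend on $r$.
Let $s^*$ be defined like $s^{n^r}$, but using only the indices $k\le\kappa$.
No larger index is active on $p_r$, so $p_r$ follows $s^*$.
If $\ell\ge1$, let $C$ be a $\pi$-class between $U^\ell$ and $U^{\ell-1}$.

Consider the following countably many subsets of $Z$:
\begin{itemize}
\item the set of histories which follow $s^*$ and all the $s_j$;
\item the sets $\{z\,;\,v_k(h)\ge m\text{ for some }h\sqsubseteq z\}$ and their complements, for $1\le k\le L$ and finite integers $m$;
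\item if $\ell\ge1$, the sets $\{z\,;\,g_\ell(z)\ge m\}$ for finite integers $m$, and countably many sets whose intersection is $C$.
\end{itemize}
By saturation, there is a $p\in Z$ which belongs to each of these sets that contains $p_r$ for all large $r$.

Thus $p$ follows $s^*$ and all the $s_j$.
For every $k>\kappa$ and $h\sqsubseteq p$,
\begin{equation}\label{inactive}
\begin{array}{ll}
v_k(h)<m\text{ for every finite integer }m & \text{if }V^k\text{ is of type }\sigma,\\
v_k(h)<m_k & \text{if }V^k\text{ is of type }\pi .
\end{array}
\end{equation}
So, for every $r$, no index above $\kappa$ is active on $p$ under the thresholds $\theta(n^r)$.
Hence $s^{n^r}$ agrees with $s^*$ along $p$, and
\begin{equation}\label{all}
p\in\mathcal{P}(n^r)\qquad\text{for every }r\in\FN .
\end{equation}

\medskip
\noindent\emph{Step 5: property $(*)$ for player 2.}
By \eqref{inactive}, player 2 secures no class $V^k$ with $k>\kappa$ on $p$.
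If $\kappa=0$ there is nothing more to prove.

Otherwise $\kappa$ is active somewhere on $p$, by the choice of $p$.
Activity is a set condition, so there is a first such history $h_0$.
Wherever $\kappa$ is active on $p$, player 2 uses the $f_\kappa$-optimal strategy.
By (V1) and induction, $v_\kappa$ is nondecreasing along $p$ from $h_0$ on.
Before $h_0$ it is below the threshold.
Therefore
\[
f_\kappa(p)\ge\theta_\kappa(n^r)\qquad\text{and}\qquad f_\kappa(p)\ge v_\kappa(h)\ \text{ for all }h\sqsubseteq p .
\]
The first inequality gives $p\in V^\kappa$ if the type is $\sigma$, and $p\in V^{\kappa-1}$ by \eqref{buffer} if the type is $\pi$.
This proves $(*)$ for $k<\kappa$.
The second inequality proves it for $k=\kappa$.

\medskip
\noindent\emph{Step 6: property $(*)$ for player 1.}
Suppose that player 1 secures $U^k$ at $h\sqsubseteq p$, where $k\ge1$.
Let $q_r$ be the outcome from $h$ when she uses her $g_k$-optimal strategy against $s^{n^r}$ and the $s_j$.
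By \eqref{all}, $q_r\in\mathcal{P}(n^r)$.
By (V1), $g_k(q_r)\ge w_k(h)$, so $q_r\in U^k$.
Hence $k\le\ell$.

If $k<\ell$, then $p\in C\subseteq U^{\ell-1}\subseteq U^k$, because every $p_r$ belongs to $C$.
If $k=\ell$, the choice of $p_r$ gives $g_\ell(p_r)\ge g_\ell(q_r)\ge w_\ell(h)$ for all $r$.
So $g_\ell(p)\ge m$ for every finite integer $m\le w_\ell(h)$.
For either type this implies $p\in U^\ell$.
Thus $(*)$ holds, and the proof is complete.
\end{proof}

The steady players enter this proof only through the set functions $\varphi_j$.
So a huge set of further players who share one steady payoff function may be added, provided that their consequence maps form a set.
This accommodates the outside players of \cite{SS}, such as the local stores in the chain store game.

\begin{ex}[Investment and Lifestyle Disease, continued from Example \ref{inv}]
Every game played by one investor, one consumer and finitely many players as in Example \ref{crit} has an $\varepsilon$-Nash equilibrium for every $\varepsilon>0$.
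This guarantee is lost as soon as a second investor or a second consumer takes part.
\end{ex}

For win-or-lose games, only the analogue of open and closed determinacy survives.

\begin{cor}
Let $W$ be a countably determined subclass of a set $X$.
Consider the two-player games with a common consequence map into $X$ in which player 1 wins on $W$ and player 2 wins elsewhere.
All of them have a Nash equilibrium if and only if $W$ is a $\sigma$-class or a $\pi$-class.
\end{cor}

\begin{proof}
If $W$ is a $\sigma$-class or a $\pi$-class, both players are steady by Lemma \ref{index} and Example \ref{crit}, and Theorem \ref{nash} applies.
Otherwise $W$ is neither open nor closed.
Its indicator function then has the jumps $(0,1)$ and $(1,0)$, given by set sequences $(x_n)$ and $(y_n)$.
Assign $x_t$ to each odd leaf $t$ of a centipede game and $y_t$ to each even leaf $t$.
This is the rising case of Section \ref{preempt}.
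\end{proof}

\begin{ex}[Centipede Games, continued from Example \ref{cent}]\label{axioms}
In \cite{SS}, a preference is \emph{compact} if every infinite set contains two distinct indifferent elements.
It is \emph{hugely transitive} if no set chain of weak improvements ends strictly below its starting point.

Let each player of a centipede game receive $t/(t+1)$ at her own leaf $t$ if $t$ is finite, $3$ at her own huge leaves, and $2$ at the leaves of her opponent.
These preferences are compact.
Weak separability, which compares different ways of continuing to the next period, holds trivially because there is only one such way.

They are also hugely transitive.
For finite $t$, a chain of weak improvements cannot enter the set of a player's own leaves up to date $t$, since the payoff would drop at the first entry.
The only other possible violation is a chain from payoff $3$ to payoff $2$.
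But the term just before its first entry into the opponent's leaves would be an own finite leaf, and this has just been excluded.

Nevertheless there is no $\varepsilon$-Nash equilibrium for any $\varepsilon<1$.
If the outcome is a huge leaf, the other player gains $1$ by stopping one date earlier.
If it is a finite leaf, its owner gains more than $1$ by waiting for the opponent's stop if that is finite, and by preempting at a huge date otherwise.
The existence result of \cite{SS} also assumes dynamic consistency, and this example shows that its other assumptions are not enough.
\end{ex}

\section{Subgame Perfect Equilibria}

Under subgame perfection, a single reversal already destroys existence.

\begin{thm}\label{spe}
Let $I$ be finite, let each $u_i$ be bounded and countably determined, and suppose that at least two of these functions are nonconstant.
The following are equivalent.
\begin{enumerate}[(a)]
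\item Every player is steady.
\item For every $\varepsilon>0$, every game over $(u_i)$ has a subgame perfect $\varepsilon$-equilibrium in set strategies.
\item For every $\varepsilon>0$, every centipede game over $(u_i)$ has a subgame perfect $\varepsilon$-equilibrium.
\end{enumerate}
\end{thm}

\begin{proof}
Assume (a), and take the functions $\varphi_i$ of Lemma \ref{score}.
By transfer of Kuhn's theorem, there is a set profile $s$ with $\varphi_i(z)\le\varphi_i(O_h(s))$ for all $i$, $h$ and $z\in D_i(h,s)$.
This gives (b), and (b) implies (c).

Suppose that (a) fails.
Say that player 1 has a reversal $(a,b)$, $(c,d)$ with sequences $(x_n)$, $(y_n)$, and that $u_2$ is nonconstant.
Choose $\varepsilon>0$ smaller than $b-d$, than $c-a$, and than the difference between two fixed values of $u_2$.
After finitely many terms are discarded, $u_1(y_m)>u_1(x_n)+\varepsilon$ for all finite $m$ and $n$.
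In a centipede game shorter than both sequences, give player 1 the consequence $x_t$ at each odd leaf $t$ and $y_t$ at each even leaf $t$.
Give player 2 the higher of her two values at the even leaves and the lower one at the odd leaves.

Suppose that $s$ is a subgame perfect $\varepsilon$-equilibrium.
The outcome from a huge date is a leaf of the mover, since otherwise she gains more than $\varepsilon$ by stopping at once.
If the mover continued at a huge date $t\le2\tau$, the outcome would be that from $t+1$, which belongs to her opponent.
So both players stop at all their huge dates.

By playability, each player has a first stopping date after any given finite date.
This date cannot be huge, since she also stops two dates earlier.
Hence both players stop at arbitrarily large finite dates.
At a finite date where player 1 stops, she can instead wait for the next stop of player 2, which is finite.
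She gains more than $\varepsilon$, a contradiction.
\end{proof}

There is also an exact version for preference relations which need not have a real-valued representation.
The definition of an exact equilibrium uses only comparisons, so it applies to such relations unchanged.
Condition (a) below resembles the weak continuity of Campbell and Walker \cite{CW}.

\begin{thm}\label{kuhn}
Let $\succsim$ be a complete and transitive relation on a nonempty set $X$ which is countably determined as a subclass of $X\times X$.
The following are equivalent.
\begin{enumerate}[(a)]
\item There is no set sequence $(x_n,y_n)_{n\le\nu}$, with $\nu$ huge, such that $y_n\succ x_n$ for all finite $n$ and $x_n\succ y_n$ for all huge $n\le\nu$.
\item Some integer-valued set function $\varphi$ refines $\succsim$, that is, $x\succ y$ implies $\varphi(x)>\varphi(y)$.
\item Every game in which each player ranks her consequences by $\succsim$ or by a set function has a subgame perfect equilibrium in set strategies.
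\item Every centipede game in which player 1 uses $\succsim$ and player 2 uses a set function has a subgame perfect equilibrium.
\end{enumerate}
\end{thm}

\begin{proof}
Assume (a).
Let $A$ be the relation $\succ$ and $B$ its transpose, and fix countably many subsets of $X\times X$ which determine both.
By Lemma \ref{limit} and (a), neither class meets the closure of the other.
Take $T$ from Lemma \ref{sep}, remove the diagonal, and let $\varphi(x)$ count the $w$ with $(x,w)\in T$.
If $x\succ y$ and $(y,w)\in T$, then $y\succsim w$, so $x\succ w$ and $(x,w)\in T$.
Also $(x,y)\in T$ and $(y,y)\notin T$.
Thus (b) holds.

Backward induction with the refining functions shows that (b) implies (c), and (c) implies (d).

Finally, let $(x_n,y_n)_{n\le\nu}$ violate (a), and take $\tau=\nu$.
Give player 1 the consequence $x_n$ at leaf $2n-1$, the consequence $y_n$ at leaf $2n$, and any consequence at the last leaf.
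Give player 2 the utility $-t$ at leaf $t$.
In a subgame perfect equilibrium player 2 stops at all her dates.
So player 1 continues at her finite dates and stops at her huge dates.
This strategy is not playable, and (d) fails.
\end{proof}

\begin{ex}[Sums and Means, continued from Example \ref{crit}]
The criteria which compare the standard parts of discounted sums, simple sums or means satisfy (b), once denominators are cleared.
So does the overtaking criterion, which looks at the standard part of the difference between two sums.
The comparison of means is not hugely transitive, as observed in \cite{SS}.
Together with Example \ref{axioms}, this shows that huge transitivity is neither necessary nor sufficient for the existence of equilibria.
\end{ex}

The next proposition identifies the equilibria in set strategies to which such preferences give rise.

\begin{prop}\label{ties}
Suppose that each player has a complete and transitive preference $\succsim_i$ on $Z$ which is refined by an integer-valued set function.
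A set profile $s$ is a subgame perfect equilibrium if and only if it is the unique backward induction solution for some set functions on $Z$ which refine these preferences.
\end{prop}

\begin{proof}
A backward induction solution for refining functions is clearly an equilibrium.
Conversely, let $s$ be an equilibrium and let $\varphi_i$ refine $\succsim_i$.
For $z\in Z$, let $\rho(z)$ be the shortest history $h$ with $O_h(s)=z$, and put
\[
\psi_i(z)=\max\{\varphi_i(z')\,;\,z'\in D_i(\rho(z),s)\}.
\]
A maximiser $z'$ satisfies $z\succsim_i z'$ because $s$ is an equilibrium, and $z'\succsim_i z$ because $\varphi_i(z')\ge\varphi_i(z)$.
So $\psi_i$ refines $\succsim_i$.
If $M$ exceeds the length of every history, then $\chi_i(z)=M\psi_i(z)-|\rho(z)|$ refines $\succsim_i$ too.

Let $i$ move at $h$, and let $h'$ be a successor which $s_i$ does not choose.
Put $z=O_h(s)$ and $z'=O_{h'}(s)$.
Then $\rho(z')=h'$ and $\rho(z)\sqsubseteq h$, and $D_i(h',s)\subseteq D_i(\rho(z),s)$.
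Hence $\psi_i(z)\ge\psi_i(z')$ and $\chi_i(z)>\chi_i(z')$.
Backward induction for $(\chi_i)$ therefore selects $s$ at every history.
\end{proof}

\section{Individual Games in the Perspective View}

The theorems above concern all the games built on given preferences.
One may ask instead whether a particular game has an equilibrium.
Even for Borel payoffs in the perspective view, this question involves large cardinal axioms.
The reason is familiar from games of transfinite length \cite{Agu}: moves made after the first $\omega$ moves act as a quantifier over the reals.

Let $\tau$ be huge.
In each of $\tau$ periods, player 1 chooses a bit and then player 2 chooses a bit.
For a terminal history $z$, let $\alpha(z)\in2^\omega$ list the bits chosen at finite dates.
Let $\beta(z)\in2^\omega$ list the bits of player 1 at finite distances from the end, counted backwards.
For a Borel set $F\subseteq2^\omega\times2^\omega$, let $\Gamma_F$ be the game which player 1 wins if $(\alpha(z),\beta(z))\in F$, and player 2 wins otherwise.

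\begin{prop}
The game $\Gamma_F$ has a Nash equilibrium for every Borel set $F$ if and only if every real has a sharp.
\end{prop}

\begin{proof}
Martin \cite{Mar70} and Harrington \cite{Har} proved that every real has a sharp if and only if all games of length $\omega$ with analytic winning sets are determined.
The analytic subsets of $2^\omega$ are the projections $A$ of the Borel sets $F$ on the first coordinate.
So it suffices to show that $\Gamma_F$ has a Nash equilibrium if and only if the game $G_A$ of length $\omega$, in which player 1 wins on $A$, is determined.

Suppose that a player has a winning strategy in $G_A$.
For each $\alpha\in2^\omega$, use prolongation at both ends to choose a terminal history $e(\alpha)$ which begins with $\alpha$, and which player 1 wins if $\alpha\in A$.
Let the winner use her strategy at finite dates.
After a huge history which begins with $\alpha$, let her copy the bit of $e(\alpha)$ at the current date.

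Against a set strategy, the play at finite dates is some $\alpha$, and the result of copying $e(\alpha)$ throughout is an outcome.
So her strategy is playable.
She wins every terminal history which follows it.
Together with any set strategy of the opponent, it is a Nash equilibrium.

Conversely, the winner in a Nash equilibrium wins every terminal history which follows her strategy.
Restrict this strategy to finite dates, and let $\alpha$ be any play of $G_A$ which follows the restriction.
If the winner is player 1, prolong the bits of player 2 in $\alpha$ to a set strategy.
Playability gives an outcome which begins with $\alpha$, and so $\alpha\in A$.
If the winner is player 2 and $(\alpha,\beta)\in F$ for some $\beta$, take a set strategy of player 1 which begins with her bits in $\alpha$ and ends with $\beta$.
The outcome is won by player 1, a contradiction, and so $\alpha\notin A$.
In both cases the restriction is a winning strategy in $G_A$.
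\end{proof}

\section{Concluding Remarks}

Perception of a huge game can alter preferences in two ways.
It can merge outcomes which an exact calculation would distinguish, and it can reverse a comparison at the horizon.
Merging never endangers existence, and by Proposition \ref{ties} the subgame perfect equilibria in set strategies which it adds all come from breaking ties.
For bounded and countably determined payoffs, one reversal removes the guarantee of subgame perfection as soon as a second player has something at stake.
Approximate Nash equilibrium survives reversals exactly when no two players have them in the same direction.
In each of these classifications, the centipede game already exhibits every failure.

The results have three limits.
They characterise existence, and do not single out the cooperative equilibria that motivate \cite{SS}.
Plays are always sets, so a play which switches action at the horizon itself is not counted as an outcome.
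Finally, chance moves and simultaneous moves are excluded.
With lotteries, the size of a jump matters even when it reverses no comparison between sure consequences, and the corresponding classification is left open.

\end{document}
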